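# The Price of Resale in Social Network Auctions

Claude

*Autonomous unpublished manuscript*

## Abstract

Auctions in social networks reach distant buyers through invitations. To run such an auction without a center, Liu, Zhang and Zhao let the item be resold from neighbor to neighbor. Every intermediary then owns the item for a moment, and she may keep it. We determine what this costs when the only payments are resale prices, nobody trades at a loss, and valuations are arbitrary nonnegative numbers.

Consider networks of $n\ge2$ buyers in which no buyer can cut another off from the seller. The centralized Information Diffusion Mechanism is efficient on all of them. We prove that, among resale mechanisms that are incentive compatible for every outcome of their coins, the best worst-case welfare ratio is exactly $n-1$. The lower bound holds on a ring, even with a trusted center that knows the network. A centrally chosen random spanning tree attains it, whereas the Sequential Resale Auction with layer-by-layer invitations can lose an exponential factor. If incentive compatibility is required only in expectation, the best ratio on rings still tends to infinity.

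## 1 Introduction

A seller in a social network can find better buyers if her neighbors spread the news of the sale. The Information Diffusion Mechanism (IDM) [2] gives them a reason to do so, but it needs a trusted center. Liu, Zhang and Zhao [1] proposed the Sequential Resale Auction (SRA) to remove the center. In the SRA, each owner of the item runs a local auction and then either resells the item or keeps it.

The SRA does not reproduce the outcome of the IDM. Its authors explain that the IDM depends on cut-points, which are hard to locate without a center and do not form a path for the item. This leaves open whether a better protocol could close the gap.

We show that resale itself is an obstacle. Put the seller and three buyers on a cycle. If the far buyer bids 10 and the two near buyers bid 0, the IDM sells to the far buyer at price 0. One near buyer has to pass the item on. If her true valuation is 5, she does well to bid 0 and keep it. Reselling through a buyer gives her an option to buy, and on a long ring these options interfere with each other.

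Call a network *robust* if no buyer separates another buyer from the seller. We study *resale mechanisms*, in which the only payments are resale prices, nobody trades at a loss, and each intermediary may keep the item at the price she paid. Valuations are unrestricted. Our results are as follows.

- **An exact bound.** Suppose incentive compatibility must hold for every outcome of the coins, as in the analysis of [1]. Then every resale mechanism has welfare ratio at least $n-1$ on the ring with $n$ buyers (Theorem 2). A centrally computed resale mechanism has ratio at most $n-1$ on every robust network with $n\ge2$ buyers, and it keeps the revenue guarantee of the SRA on every network (Theorem 1).
- **No constant ratio in expectation.** With incentive compatibility only in expectation, the best ratio on rings tends to infinity. On any network that is not robust, it is infinite (Theorem 3).
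- **The role of the routes.** On robust networks whose detours have length at most $L$, a central mechanism attains ratio $O(L)$, and this order is tight (Proposition 1). The SRA with layer-by-layer invitations can have ratio $2^{\Omega(n)}$ on robust networks (Proposition 2).

## 2 Related Work

**Auctions in social networks.** On robust networks the IDM [2] is the second-price auction among all buyers. On general networks, efficiency conflicts with incentive compatibility, individual rationality and budget balance [3]. Chen et al. [4] prove welfare lower bounds under Sybil-proofness. Zhang et al. [5] recently used randomization to obtain additive welfare guarantees for bounded valuations. In these works the center hands the item directly to the winner. Our ring bounds apply where direct delivery would lose nothing.

**Distributed mechanism design.** The closest work is [1], which builds on the framework of Shneidman and Parkes [6]. Renou and Tomala [7] show that, in suitable environments, a form of 2-connectivity can replace direct communication with the designer. Our results show that two routes are far from enough when the item itself must travel. Feldman et al. [8] design contracts for relays that may drop packets.

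**Resale and bilateral trade.** Condorelli et al. [9] and Manea [10] analyze equilibria of particular resale games in networks, whereas we bound a whole class of mechanisms. Hagerty and Rogerson [11] show that dominant-strategy bilateral trade is essentially limited to posted prices, and Theorem 3(a) is in that spirit.

**Techniques.** Our incentive condition combines honesty with obedience, as in Myerson [13]. We use the standard monotonicity argument [12], Yao's averaging principle [14], $st$-numberings [15] and the trees that Itai and Rodeh [16] build from them, and pricing from a random sample [17].

## 3 The Model

A seller $S$ has one item. The network $G$ is a connected undirected graph on $S$ and the buyers $1,\dots,n$. Buyer $i$ has a private valuation $v_i\ge0$. She reports a bid $b_i\ge0$ and a subset of her neighbors, while $S$ reports all of hers. A buyer is *valid* if she can be reached from $S$ by following reported neighbors. The reported network consists of $S$ and the valid buyers. As in [1], it contains an edge if either endpoint reports it.

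Buyer $i$ is *critical* for a buyer $j\ne i$ if every path from $S$ to $j$ contains $i$. The *core* is the subnetwork on $S$ and the buyers for whom nobody is critical. Thus $G$ is robust exactly when it equals its core.

The ring $R_n$ is the cycle $S,1,2,\dots,n,S$. Buyer $i$ has a *left route* $S,1,\dots,i$ and a *right route* $S,n,\dots,i$.

**Definition 1.** A *resale chain* is either empty (no sale), or a simple path $S=h_0,h_1,\dots,h_m$ with prices $0\le p_1\le\dots\le p_m$. Buyer $h_k$ buys the item from $h_{k-1}$ for $p_k$, and there are no other payments. We call $h_m$ the *winner*, $h_1,\dots,h_{m-1}$ the *carriers*, and $p=p_m$ the *final price*.

The winner's utility is her valuation minus $p$. A carrier $h_k$ earns $p_{k+1}-p_k$ if she resells. She may instead *keep* the item and get $v_{h_k}-p_k$. Buyers outside the chain get 0.

**Definition 2.** A *resale mechanism* maps the reports to a possibly random resale chain in the reported network, whose final price is at most the winner's bid.

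The conditions on prices say that neither the seller nor a truthful buyer ever loses money. So individual rationality is built in.

**Definition 3.** A resale mechanism is *incentive compatible (IC) in expectation* if the following holds whenever the other buyers report truthfully and resell as told. No buyer can raise her expected utility by misreporting, by keeping the item after seeing her prices, or by doing both. For deterministic mechanisms we simply say *IC*. A mechanism is *universally IC* if it is a probability distribution over deterministic IC mechanisms.

**Definition 4.** The *welfare ratio* of a mechanism on $G$ is the supremum, over nonzero valuation profiles, of $\max_i v_i$ divided by the expected valuation of the winner. No sale counts as 0.

The model covers distributed protocols in the following way. Take an ex-post IC protocol whose intended play ends in an individually rational resale chain. Suppose a buyer can follow the intended strategy of any valuation, and can then decline to resell without further payment. The map from valuations to chains then satisfies Definition 3 for false bids and keeping. These are the only deviations that our lower bounds use. The bounds therefore hold whatever messages or ledger records the protocol relies on. They do not cover protocols with enforced deposits, fines or side payments.

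## 4 The Mechanism

Both mechanisms in this section are computed from the reports by a center, like the centralized reduction in [1]. The item is still delivered by resale.

### 4.1 Random Cut Resale Auction

We use the resale rule of [1, 2] on a spanning tree and change how the tree is drawn. The aim is to put the two highest bidders in different branches below the seller.

We need the $st$-numbering theorem [15]: for every edge $st$ of a 2-connected graph, the vertices can be ordered with $s$ first and $t$ last so that every other vertex has an earlier and a later neighbor. Apply it with $s=S$ to each block containing $S$; blocks that are single edges are trivial. Delete $S$ and concatenate the orders. We obtain an order of the core buyers in which *every buyer not adjacent to $S$ has an earlier and a later neighbor*.

For a spanning tree rooted at $S$, let $T_i$ be the subtree of buyer $i$. Her *aggregated bid* is the highest bid in $T_i$. Let $P_i$ be the highest bid outside $T_i$, and let $Q_i$ be the second-highest aggregated bid among her children. Missing values count as 0.

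> **Random Cut Resale Auction (RCRA)**
>
> (1) **Ordering.** Order the core buyers as above, by a fixed rule that depends only on the core. If there are at least two, cut the order at a uniformly random gap between consecutive buyers.
>
> (2) **Choosing parents.** Every neighbor of $S$ has parent $S$. Any other core buyer takes an earlier neighbor if she is before the cut, and a later neighbor if she is after it. A buyer outside the core takes a neighbor closer to $S$. Remaining choices go to the smallest index.
>
> (3) **Resale.** Let $z$ be the highest bidder, with ties broken by index. The item moves down the tree toward $z$, and each buyer $i$ on the way buys it for $P_i$. It stops at the first buyer $i$ with $i=z$ or $b_i>\max\{P_i,Q_i\}$.

If $i$ resells to her child $j$, then
$$P_j=\max\{P_i,Q_i,b_i\}=\max\{P_i,Q_i\}.$$
So prices never fall. The winner pays at most her bid, and hence the RCRA is a resale mechanism.

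### 4.2 A Variant for Short Detours

The *detour length* $L$ is the largest distance from $S$ to $z$ in $G-y$, over distinct core buyers $y,z$. Put $L=1$ if there is only one core buyer.

> **Sample Resale Auction**
>
> (1) Put each core buyer into a set $Y$ independently with probability $1/(L+1)$. Let $\rho$ be the highest bid in $Y$, or 0 if $Y$ is empty.
>
> (2) Delete $Y$ from the core. Without looking at the bids, fix a spanning tree of the component of $S$ and an order in which parents precede children.
>
> (3) Sell to the first buyer, if any, who outbids all of $Y$, with ties broken by index. Use the tree path, and set every price on it to $\rho$.

## 5 Evaluations

We first analyze the two mechanisms. We then prove the lower bounds and compare with the SRA.

### 5.1 Guarantees of the Mechanisms

**Lemma 1.** *If the other buyers are truthful, the report of buyer $i$ cannot change the core. For a fixed cut, it can change the tree of the RCRA only by deleting the subtrees of some children of $i$.*

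*Proof.* The component of $G-i$ containing $S$ is always valid, and so is $i$. Any other component is entirely valid if $i$ reports a neighbor in it, and entirely invalid otherwise. Every edge between valid nodes is reported by an endpoint other than $i$. So $i$ can only delete components of $G-i$ that do not contain $S$.

No simple path from $S$ to a remaining buyer enters such a component. Hence the core, the remaining distances and the remaining parents are unchanged. Each deleted component is a union of subtrees of children of $i$. ∎

**Theorem 1.** *On every network, the RCRA is universally IC, and its revenue is at least the second-highest valuation among the seller's neighbors. On a robust network with $n\ge2$ buyers, with probability at least $1/(n-1)$, the highest bidder wins and the seller receives the second-highest of all valuations. In particular, the welfare ratio there is at most $n-1$.*

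*Proof.* Fix the cut and a buyer $i$, and let $P_i,Q_i$ refer to truthful reports. By Lemma 1, buyer $i$ can neither change $P_i$ nor raise $Q_i$. The item reaches her only if the highest bidder is in her subtree. Given that, whether an ancestor stops the item depends only on bids outside $T_i$.

**Case 1.** Some ancestor would stop the item. Then $i$ gets 0 whatever she does.

**Case 2.** No ancestor would stop it. Any deviation, including keeping the item, gives her at most
$$\max\{v_i,P_i,Q_i\}-P_i.$$
If $z\in T_i$ under truthful reports, step (3) gives her exactly this amount. If $z\notin T_i$, then $v_i,Q_i\le P_i$ and the amount is 0.

This proves IC. The revenue is the second-highest aggregated bid among the children of $S$. All neighbors of $S$ are her children, which gives the revenue bound.

On a robust network, let $y$ be a highest bidder other than $z$. The cut separates $y$ from $z$ with probability at least $1/(n-1)$. Parent edges between buyers never cross the cut, so $y$ and $z$ then lie in different branches. Every buyer $i$ on the path to $z$ has $P_i=v_y$, and nobody before $z$ bids more than this. So $z$ wins and the seller receives $v_y$. ∎

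**Proposition 1.** *The Sample Resale Auction is universally IC. On a robust network with $n\ge2$ buyers, its welfare ratio is at most $e(L+1)$.*

*Proof.* Fix the coins. By Lemma 1, no buyer can change $Y$, the tree or the order. A buyer outside the tree gets 0 whatever she does. So does a buyer preceded by someone who outbids $Y$. Any other buyer $i$ gets $\max\{v_i-\rho,0\}$ by being truthful. She cannot get more, because every price is $\rho$.

Let $z,y$ be the two highest bidders. Some path from $S$ to $z$ avoids $y$ and contains at most $L$ buyers. If $Y$ contains $y$ and misses this path, then $z$ wins. This has probability at least
$$\frac1{L+1}\Big(\frac L{L+1}\Big)^L\ge\frac1{e(L+1)}.\qquad∎$$

The ring $R_n$ has $L=n-1$. So the next theorem shows that Theorem 1 is exactly tight, and that Proposition 1 is tight up to a constant factor.

### 5.2 The Exact Lower Bound

From now on the network is fixed, and a profile is a vector of valuations. We first show that a buyer on the chain can take the item over without raising its price.

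**Lemma 2.** *Consider a deterministic IC resale mechanism. Suppose that $i$ is a carrier or the winner at a profile $v$ with final price $p$. If her valuation is raised to any $a>\max\{v_i,p\}$, then she wins at a final price of at most $p$.*

*Proof.* Let $c\le p$ be her purchase price at $v$. Her utility at $v$ is at most $\max\{v_i,p\}-c$, which is less than $a-c$.

With valuation $a$, she can bid $v_i$ and keep the item. So her truthful utility at $a$ is at least $a-c$. If she did not win with bid $a$, this utility would not depend on her valuation. She could then obtain it at $v$ by bidding $a$, contradicting IC. So she wins and pays at most $c$. ∎

**Theorem 2.** *For $n\ge2$, every universally IC resale mechanism has welfare ratio at least $n-1$ on $R_n$. For $n\ge3$, every deterministic IC resale mechanism has infinite ratio on $R_n$.*

*Proof.* The case $n=2$ is trivial, so let $n\ge3$. We construct $n-1$ random profiles such that a deterministic mechanism can essentially serve the highest bidder in only one of them.

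**1. The profiles.** Fix $K>1$ and an integer $M\ge2$. Put $\ell_i=K^{2M(n-i)}$ for $2\le i\le n$. Let $v_2=K\ell_2$. For $i\ge3$, let $v_i=\ell_iK^{2s_i}$, where the $s_i$ are independent and uniform in $\{0,\dots,M-1\}$. Then
$$v_i\ge\ell_i\ge K^2v_{i+1}\qquad(2\le i<n).\tag{1}$$
Define
$$\theta^1=(\ell_2,v_2,v_3,\dots,v_n),$$
$$\theta^t=(\ell_{t+1},0,\dots,0,Kv_{t+1},v_{t+1},\dots,v_n)\qquad(2\le t\le n-1),$$
where $Kv_{t+1}$ is the valuation of buyer $t$. In each profile the highest valuation is at least $K$ times every other one, and it does not belong to buyer 1.

Fix a deterministic IC mechanism. Call $t$ a *success* if the highest bidder wins at $\theta^t$.

**2. Cheap sales rarely pass through the runner-up.** For $t\ge2$, let $\eta^t$ be $\theta^t$ with buyer $t$ raised to $v_t$. Let $B_t$ be the event that, at $\eta^t$, buyer $t+1$ is a carrier and the final price is at most $Kv_{t+1}$.

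Fix all $s_i$ except $s_{t+1}$. The $M$ possible profiles $\eta^t$ differ only in the valuation of buyer $t+1$, and her possible valuations are at least a factor $K^2$ apart. If $B_t$ holds for one of them, then by Lemma 2 she wins at all larger ones, so she is not a carrier there. Hence $\Pr[B_t]\le1/M$.

**3. One success excludes the earlier ones.** Suppose that $t\ge2$ is a success and $B_t$ fails. We claim that no $r<t$ is a success.

Put $p^*=Kv_{t+1}$. Buyer $t$ wins at $\theta^t$ and pays at most $p^*$. By Lemma 2, the same holds at $\eta^t$. Since $B_t$ fails, this sale uses her left route.

Starting from $\eta^t$, raise the buyers $t-1,t-2,\dots,\max\{r,2\}$ one at a time, from 0 to their valuations in $\theta^r$. (For $t=2$ there is nobody to raise.) We show by induction that each raised buyer wins along her left route at a price of at most $p^*$.

Just before her turn, she is a carrier on the current left route. Her new valuation exceeds $p^*$ by (1). So she wins at a price of at most $p^*$ by Lemma 2. Her right route contains buyer $t$, who would rather keep the item because $v_t>p^*$. By IC, the sale therefore uses her left route.

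At the end, buyer 1 is a carrier. Raise her from $\ell_{t+1}$ to $\ell_{r+1}\ge\ell_t>p^*$. By Lemma 2 she wins. The profile is now $\theta^r$, so $r$ is not a success.

**4. Counting.** By step 3, at most one success $t$ has either $t=1$ or $B_t$ false. By step 2, the expected number of successes is at most $1+(n-2)/M$. The same bound holds for any distribution over deterministic IC mechanisms.

Without a success, the welfare is at most a $1/K$ fraction of the optimum. So a welfare ratio $\alpha$ satisfies
$$\frac{n-1}{\alpha}\le1+\frac{n-2}{M}+\frac{n-1}{K}.$$
Letting $K,M\to\infty$ gives $\alpha\ge n-1$.

Finally, $1+(n-2)/M<n-1$. So a deterministic mechanism fails on some profile, and its ratio is at least $K$ for every $K$. ∎

### 5.3 Incentive Compatibility in Expectation

The proof above passes a low price unchanged from one buyer to the next. A mechanism that is only IC in expectation can average that price with rare high ones, so we need a different argument.

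Fix such a mechanism. Write $x_i(v)$ for the probability that $i$ wins at $v$. For $v_i>0$, define her relative payment as
$$\pi_i(v)=\mathbb E_v[\,p\cdot\mathbf 1\{i\text{ wins}\}\,]/v_i\ \le\ x_i(v).$$
A buyer has *level* $s\in\mathbb Z$ if her valuation is $2^s$. A *window* is a finite set of consecutive levels. It is *above* some valuations if $2^s$ exceeds all of them for each of its levels $s$. When the other valuations are fixed, we use levels as arguments of $x_i$ and $\pi_i$.

**Lemma 3.** *Let $v'$ be obtained from $v$ by raising buyer $i$ to $a>v_i$.*

*(i) At every profile, almost surely no carrier's valuation exceeds the final price.*

*(ii) $x_i(v')\ge x_i(v)+\mathbb E_v[(1-p/a)^+\,\mathbf 1\{i\text{ carries}\}]$.*

*(iii) If $a$ exceeds all other valuations, then*
$$x_i(v')-\pi_i(v')\ge\mathbb E_v[(1-p/a)^+\,\mathbf 1\{i\text{ carries or wins}\}].$$

*(iv) If a window $I$ is above all other valuations, then $\sum_{s\in I}\pi_i(s)\le2$.*

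*Proof.* If (i) failed, some carrier would gain by keeping the item whenever her valuation exceeds her resale price.

Let $U,U'$ be the truthful expected utilities of $i$ at $v,v'$. With valuation $a$, she can bid $v_i$ and keep the item whenever her resale price is below $a$. That price is at most $p$, so
$$U'\ge U+(a-v_i)\,x_i(v)+\mathbb E_v[(a-p)^+\,\mathbf 1\{i\text{ carries}\}].\tag{2}$$
With valuation $v_i$, she can bid $a$, so $U\ge U'-(a-v_i)\,x_i(v')$. Adding the two inequalities and using $a-v_i\le a$ gives (ii).

In (iii), she is almost surely not a carrier at $v'$, by (i). Hence $U'=a\,(x_i(v')-\pi_i(v'))$. Also $U\ge\mathbb E_v[(v_i-p)\,\mathbf 1\{i\text{ wins}\}]$. Substituting both into (2) gives (iii).

For (iv), apply (iii) to levels $s-1$ and $s$:
$$x_i(s)-\pi_i(s)\ge x_i(s-1)-\tfrac12\pi_i(s-1).$$
Summing over $I=\{c,\dots,d\}$ gives
$$\tfrac12\sum_{s\in I}\pi_i(s)\le x_i(d)-x_i(c-1)+\tfrac12\pi_i(c-1)\le1.\qquad∎$$

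The next lemma replaces step 2 in the proof of Theorem 2. For a window $I$ and an integer $g\ge1$, let $D(I,g)$ be the following distribution of pairs $(s,t)$. Draw $s$ uniformly from $I$, and then draw $t$ uniformly from $\{s+g+1,\dots,s+2g\}$.

**Lemma 4.** *For every integer $N\ge1$ and every $\varepsilon>0$, there is an integer $F=F(N,\varepsilon)\ge N$ such that the following holds for every network and every resale mechanism that is IC in expectation. Fix two buyers $y,z$, the other valuations, and a window $I$ above those valuations with $|I|\ge F$. Then there is an integer $g\in[N,F/2]$ such that, when the levels of $(y,z)$ are drawn from $D(I,g)$,*
$$\Pr[z\text{ wins and }y\text{ carries}]\le\varepsilon.$$

*Proof.* Put $H=\lceil3/\varepsilon\rceil$, $g_0=N$, $g_k=2H\cdot4^{g_{k-1}}$ and $F=2Hg_H$. Under $D(I,g_k)$, let $X_k$ be the probability that $y$ wins, and let $\rho_k$ be the probability that $z$ wins and $y$ carries.

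Let $1\le k\le H$. Draw $(s,t)$ from $D(I,g_k)$, and independently draw $d$ uniformly from $\{g_{k-1}+1,\dots,2g_{k-1}\}$. Raise $y$ to level $s'=t-d>s$. Lemma 3(ii) gives
$$x_y(s',t)\ge x_y(s,t)+\Pr\nolimits_{(s,t)}[z\text{ wins and }y\text{ carries}]-2^d\pi_z(s,t).$$
By Lemma 3(iv), the expectation of $2^d\pi_z(s,t)$ is at most $4^{g_{k-1}}\cdot2/g_k=1/H$.

Given $t-s$ and $d$, the level $s'$ is uniform on $I$ shifted by at most $2g_H$, and $t=s'+d$. So the law of $(s',t)$ is within total variation distance $2g_H/|I|\le1/H$ of $D(I,g_{k-1})$. Taking expectations,
$$\rho_k\le X_{k-1}-X_k+2/H.$$
Hence $\rho_1+\dots+\rho_H\le3$, and some $\rho_k$ is at most $\varepsilon$. ∎

**Theorem 3.** *Consider resale mechanisms that are IC in expectation.*

*(a) On a network that is not robust, every such mechanism has infinite welfare ratio.*

*(b) The infimum of their welfare ratios on $R_n$ tends to infinity with $n$.*

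*Proof.* For (a), let $y$ be critical for $z$, and give all other buyers valuation 0. Then $z$ wins only if $y$ carries. By Lemma 4, some profile has $x_z\le\varepsilon$ and $v_y\le2^{-N}v_z$. Since $\varepsilon$ and $N$ are arbitrary, the ratio is infinite.

For (b), suppose that mechanisms with ratio at most $\alpha$ exist on arbitrarily large rings. Put $q=1/(2\alpha)$. In these mechanisms, a buyer whose valuation is positive and at least $1/q$ times every other one wins with probability at least $q$.

An *$N$-state* consists of:

- one of these mechanisms and a buyer $i>N$;
- valuation 0 for the buyers $1,\dots,i-1$, and fixed valuations for the buyers after $i$;
- a window of at least $N$ levels above these valuations.

Its *weight* is the probability that $i$ wins along her left route when her level is uniform in the window. Let $\lambda(N)$ be the supremum of the weights of $N$-states. It lies in $[0,1]$ and is nonincreasing in $N$, so it has a limit $\lambda$. Starting from a state of weight almost $\lambda$, we will build one of weight almost $\lambda+q$.

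Choose the constants in this order:

- $\varepsilon=q/6$, and $N_3$ with $\lambda(N_3)\le\lambda+\varepsilon$ and $2^{-N_3}\le\varepsilon$;
- $N_2=F(N_3,\varepsilon)$, $W=F(N_2,\varepsilon)$, $C=8^W$ and $\delta=\varepsilon/(2+4C)$;
- $N_1\ge W$ with $\lambda(N_1)\le\lambda+\delta$;
- $N_0\ge\max\{F(N_1,\delta)+2,\ 2/\delta\}$.

Then $N_0-2\ge N_1\ge W\ge N_2\ge N_3$. Take an $N_0$-state of weight at least $\lambda-\delta$, with buyer $y$ and window $J$. Put $z=y-1$ and $j=y-2$. Only these three valuations will change. The levels of $y$ and $z$ are denoted by $s$ and $t$.

**1. Buyer $z$ takes over almost for free.** Keep $v_j=0$. Let $A(s)$ be the probability that $y$ wins along her left route, minus $\pi_y$, both evaluated at level $s$ with $v_z=0$. By Lemma 3(iv), the average of $A$ over $J$ is at least $\lambda-2\delta$.

Buyer $z$ is a carrier on that route. So Lemma 3(iii) gives
$$x_z(s,t)-\pi_z(s,t)\ge A(s)\qquad(t>s).$$
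Put $\Delta(s)=x_z(s,s+N_1)-A(s)$. By Lemma 3(ii), $x_z$ is nondecreasing in $t$. Hence
$$x_z(s,t)\ge A(s)\quad\text{and}\quad\pi_z(s,t)\le\Delta(s)\qquad(s<t\le s+W).\tag{3}$$

Apply Lemma 4 to $(y,z)$ and $J$, with parameters $(N_1,\delta)$. Under the resulting distribution, $z$ wins along her right route with probability at most $\delta$. For each $s$, her range of levels forms an $N_1$-state. So she wins along her left route with probability at most $\lambda+\delta$.

All these levels exceed $s+N_1$. Thus the average of $x_z(s,s+N_1)$ over $J$ is at most $\lambda+2\delta$, and the average of $\Delta$ is at most $4\delta$.

It follows that $A-C\Delta$ averages at least $\lambda-\varepsilon$ over $J$. Partition $J$ into windows of between $W$ and $2W$ levels. Choose one of them, $I$, on which $A-C\Delta$ averages at least $\lambda-\varepsilon$.

**2. A low buyer takes these sales, and new ones are needed.** Let $\beta=2^{\min I-1}$. For $s\in I$ and $s<t\le s+W$, we have $\beta<2^s$ and $2^t\le C\beta$.

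By Lemma 3(i), a sale to $z$ at a final price below $\beta$ almost surely avoids $y$. It therefore passes through $j$. Raise $j$ from 0 to $\beta$. By Lemma 3(ii) and (3), her winning probability becomes at least
$$x_z(s,t)-C\pi_z(s,t)\ \ge\ A(s)-C\Delta(s),\tag{4}$$
where the left side is evaluated at $v_j=0$.

Now keep $v_j=\beta$, and apply Lemma 4 to $(y,z)$ and $I$, with parameters $(N_2,\varepsilon)$. The resulting $g$ lies in $[N_2,W/2]$, so (4) holds throughout the support of $D(I,g)$.

On this support, the valuation of $z$ is at least $2^{N_2}\ge1/q$ times every other one. So she wins with probability at least $q$, and on average at most $\varepsilon$ of this is along her right route. Therefore the quantity
$$x_j+\Pr[z\text{ wins along her left route}]\tag{5}$$
averages at least $\lambda+q-2\varepsilon$. Fix $s$ so that the same bound holds for the average over $t\in I'=\{s+g+1,\dots,s+2g\}$.

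**3. Buyer $j$ collects both.** We have $|I'|\ge N_2=F(N_3,\varepsilon)$. Apply Lemma 4 to the pair $(z,j)$ and the window $I'$, with parameters $(N_3,\varepsilon)$. It draws $t$ uniformly from $I'$ and gives $j$ a level $u>t+N_3$.

The sales to $z$ counted in (5) pass through $j$, and their final prices are at most $2^t\le\varepsilon2^u$. Apply Lemma 3(ii) to the raise of $j$ from $\beta$ to $2^u$. Her winning probability is at least (5) minus $\varepsilon$.

On average, at most $\varepsilon$ of this is along her right route, since that route contains $z$. So she wins along her left route with probability at least $\lambda+q-4\varepsilon=\lambda+2\varepsilon$.

Fixing the best $t$ gives an $N_3$-state for buyer $j$ with weight at least $\lambda+2\varepsilon$. This contradicts $\lambda(N_3)\le\lambda+\varepsilon$. ∎

### 5.4 Comparison with the SRA

We recall the intended play of the SRA [1]. Each buyer sends the maximum of her valuation and her received bids to a uniformly random inviter. When a buyer holds the item, all her invitees attach to her and the bids are aggregated again. Her selling price is the larger of her purchase price and the second-highest aggregated bid. She keeps the item if her valuation is at least this price. Otherwise she sells to the invitee with the highest aggregated bid.

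**Proposition 2.** *For every $k\ge2$, there is a robust network with $n=4k-2$ buyers on which the SRA, under intended play with invitations spreading layer by layer, has welfare ratio at least $2^{k-1}$.*

*Proof.* Take layers $1,\dots,2k-1$ of two buyers each, and join $S$ to both buyers of layer 1. For $1\le i<k$, join layer $2i-1$ to layer $2i$ by a perfect matching, and join layer $2i$ to layer $2i+1$ completely. This network is robust. Give valuation $K^i$ to the buyers of layer $2i-1$, where $K>1$, and valuation 0 to the even layers.

Suppose that both buyers of layer $2i+1$ report to the same inviter. Then all buyers from that layer on are descendants of a single buyer $h$ in layer $2i-1$. Auctions hosted before layer $2i-1$ do not change this. In each of them, every aggregated bid except that of the branch containing $h$ is at most $K^i$.

So the item is kept earlier, or it reaches $h$ at a price of at most $K^i=v_h$. She has only one invitee, and she keeps it.

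The last layer is therefore reached only if the two buyers choose different inviters in all $k-1$ cases. This has probability $2^{-(k-1)}$. The expected welfare is at most $(2^{-(k-1)}+1/K)K^k$, and we let $K\to\infty$. ∎

On these networks the IDM has ratio 1, and the RCRA has ratio at most $4k-3$.

## 6 Conclusion

Delivery by resale has a cost that better communication cannot remove. With unrestricted valuations, the optimal worst-case welfare ratio of universally IC resale mechanisms on robust networks is exactly $n-1$. No constant ratio is possible even with IC in expectation. A protocol that is to match the IDM must therefore leave this model, for example by enforcing deposits or by delivering the item directly.

Three questions remain open. Theorem 3(b) gives no useful growth rate, so the optimal ratio in expectation may be far below $n-1$. We do not know whether a constant ratio is possible on all 3-connected networks. Finally, the RCRA is computed centrally, and we have not shown that its guarantee can be met while keeping connections private.
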